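# THE $h\log(1/h)$ THRESHOLD FOR THE SELECTION OF MAXIMAL CHEEGER SETS OF RECTILINEAR POLYGONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Carlier, Comte and Peyré approximate the maximal Cheeger set of a domain by projecting the constant $1/\varepsilon$ onto the unit ball of a finite difference total variation with step $h$. We study how small $\varepsilon$ may be when the faces of the domain are parallel to the grid. In any dimension and for $C^2$ weights, the error on the Cheeger constant is $O(h\log(1/h))$, and the maximal Cheeger set is selected if $h\log(1/h)\ll\varepsilon\ll1$. In the plane, neither statement can be improved. For unit weights and simply connected polygons satisfying a nondegeneracy condition, we compute the term of order $h\log(1/h)$ and the limit selected at the critical scale. On a symmetric dumbbell, half of the maximal Cheeger set is lost when $\varepsilon$ is below an explicit multiple of $h\log(1/h)$.

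**Mathematics Subject Classification.** 49Q10, 49M25, 65N15.

## 1. Introduction

Let $\Omega$ be a bounded Lipschitz open subset of $\mathbb R^d$, $d\ge2$, and let $f,g$ be positive and of class $C^2$ near $\overline\Omega$. Extending functions by zero outside $\Omega$, we set $G(u)=\int_{\mathbb R^d}g\,\mathrm d|Du|$ and $M(u)=\int fu$, and consider the Cheeger constant

$$\lambda:=\inf\{G(u)/M(u)\ :\ u\in BV(\Omega),\ u\ge0,\ u\neq0\}.\tag{1.1}$$

A Cheeger set is a set whose characteristic function solves (1.1). There may be many, but there is a largest one, $C_0$ (see [3]). We write $\bar u=\chi_{C_0}/G(\chi_{C_0})$.

Carlier, Comte and Peyré [5] compute $C_0$ as follows. Let $E_h$ be the space of functions on $h\mathbb Z^d$ that vanish outside $\overline\Omega$. Put $\partial_i^hu(x)=(u(x+h\mathbf e_i)-u(x))/h$ and

$$G_h(u)=h^d\sum_x g(x)|\nabla^hu(x)|,\qquad M_h(u)=h^d\sum_xf(x)u(x).$$

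Let $\lambda_h$ be the minimum of $G_h/M_h$ over nonzero nonnegative $u\in E_h$. The weighted projection $u_{\varepsilon,h}$ of $1/\varepsilon$ onto $\{G_h\le1\}$ is the solution of

$$\sup\Big\{M_h\Big(u-\frac\varepsilon2u^2\Big)\ :\ u\in E_h,\ G_h(u)\le1\Big\}.\tag{1.2}$$

The method is justified in [3,5] by letting first $h\to0$ and then $\varepsilon\to0$. When Cheeger sets are not unique, the order of these limits matters, because the grid may favour some Cheeger sets over others. To our knowledge, no condition relating $\varepsilon$ to $h$ has been given.

We address this question for *rectilinear* domains, meaning that $\partial\Omega$ is contained in finitely many hyperplanes $\{x_i=a\}$, $a\in A_i$. This class contains the square of [5, Thm. 4.1] and dumbbells made of two squares and a rectangle, the kind of shape used in [5, Fig. 1] to illustrate the selection. Set

$$\ell_h:=h\log(1/h).$$

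We prove that $\lambda_h-\lambda=O(\ell_h)$, and that $u_{\varepsilon,h}\to\bar u$ if $\varepsilon\to0$ and $\varepsilon/\ell_h\to\infty$. No regularity of the Cheeger sets or of the dual solutions is assumed.

Our main result is the converse in the plane. For $f=g=1$ and under a nondegeneracy condition, a Cheeger set pays an explicit multiple of $\ell_h$ at each re-entrant corner where its boundary bends. The multiple is not invariant under reflection in a coordinate axis. As a consequence, on a symmetric dumbbell, $u_{\varepsilon,h}\to\bar u$ *if and only if* $\varepsilon/\ell_h\to\infty$.

Earlier error estimates for this discretization concern the Rudin-Osher-Fatemi problem. The energy bounds of Wang and Lucier [12] are of order $h^{1/2}$ at best. Caillaud and Chambolle [4] found the exact order $h^{2/3}$ for a straight diagonal discontinuity. First order is known for other discretizations when there is a Lipschitz dual solution [4,7], which need not exist [2]. Logarithmic losses are familiar for the eikonal equation with a point source, see Zhao [13], and for vanishing viscosity, see Chaintron and Daudin [6]. In our problem a re-entrant corner acts as a point source for the stream function of the maximal flow. We also borrow from weak KAM theory [8] the idea of a subsolution that is strict away from the minimizing curves.

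Section 2 collects standard facts. The sufficient condition is proved in Section 3. In Section 4 we compute the cost of the corners and the selected limit. Section 5 treats the dumbbell.

## 2. Preliminaries

We identify $u\in E_h$ with the function equal to $u(x)$ on the cell $x+h[-\frac12,\frac12)^d$. Throughout, $h$ is small, and the constants in $O(\cdot)$ and $\lesssim$, like the small positive constants $c$, do not depend on $h$ or $\varepsilon$. We use four standard facts.

**(a)** If $G_h(u_h)$ is bounded, a subsequence of $u_h\in E_h$ converges in $L^1$ to some $u\in BV(\Omega)$. Moreover $\nabla^hu_h\,\mathrm dx\rightharpoonup Du$, so that $G(u)\le\liminf G_h(u_h)$. If $G_h(u_h)\to G(u)$, then $|\nabla^hu_h|\,\mathrm dx\rightharpoonup|Du|$.

**(b)** By the coarea formula, almost every superlevel set of a solution of (1.1) is negligible or a Cheeger set. In particular, solutions vanish outside $C_0$.

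**(c)** There is a *maximal flow*, that is, a field $z\in L^\infty(\Omega,\mathbb R^d)$ with $\operatorname{div}z=\lambda f$ and $|z|\le g$. This holds for any continuous positive $g$, see [11] and [5, Sect. 2.2].

**(d)** Since $\Omega$ is Lipschitz, there is $X\in C_c^\infty(\mathbb R^d,\mathbb R^d)$ such that, for small $t>0$, the map $\Psi_t=\mathrm{id}+tX$ sends $\{\operatorname{dist}(\cdot,\Omega)\le t\}$ into $\{\operatorname{dist}(\cdot,\Omega^c)\ge t\}$. For a polygon, $X$ can be taken constant near each vertex.

Finally, let $\mu_{x,i}$ be the law of $x+hU+hU'\mathbf e_i$, where $U$ and $U'$ are independent and uniform on $[-\frac12,\frac12]^d$ and $[0,1]$. Its barycentre is $x+\frac h2\mathbf e_i$. If $v_h$ consists of the cell averages of $v\in W^{1,1}$, then

$$\partial_i^hv_h(x)=\int\partial_iv\,\mathrm d\mu_{x,i},\qquad\text{and}\qquad h^d\sum_x\mu_{x,i}=\text{Lebesgue measure}.\tag{2.1}$$

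## 3. Selection of the maximal Cheeger set on a grid

**Theorem 3.1.** *Let $\Omega\subset\mathbb R^d$ be rectilinear and $f,g$ be as in Section 1. Then $|\lambda_h-\lambda|\lesssim\ell_h$. As $(\varepsilon,h)\to0$, every $L^1$ limit point $u$ of $u_{\varepsilon,h}$ solves (1.1) and satisfies $G(u)=1$. If in addition $\varepsilon/\ell_h\to\infty$, then $u_{\varepsilon,h}\to\bar u$ in $L^2$.*

We pass between discrete and continuous functions by averaging at a scale that shrinks near the faces. The resulting error involves only the part of the gradient that is parallel to the face, so we first estimate that part.

### 3.1. Estimates in slabs

We denote by $\nu$ the direction of $Du$, or of $\nabla^hu$.

**Lemma 3.2.** *Fix $i\in\{1,\dots,d\}$.*

*(i) If $u$ solves (1.1) and $G(u)=1$, then $\int_{\{x_i\in I\}}(1-\nu_i^2)\,\mathrm d|Du|\lesssim|I|$ for every interval $I$.*

*(ii) If $u\in E_h$ is nonnegative and $G_h(u)=\lambda_hM_h(u)=1$, then $h^d\sum_{x_i=kh}(1-\nu_i^2)|\nabla^hu|\lesssim h$ for every $k\in\mathbb Z$.*

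*Proof.* (i) We may assume that $|I|$ is small and positive. Choose $\varphi\in C_c^\infty(\mathbb R)$ vanishing on $A_i$, with $|\varphi|\lesssim|I|$ and $\varphi'\ge\chi_I-O(|I|)$. For small $s$, the maps $x\mapsto x+s\varphi(x_i)\mathbf e_i$ preserve $\Omega$. The first variation of $G-\lambda M$ therefore vanishes:

$$\int\big[g\varphi'(1-\nu_i^2)+\varphi\,\partial_ig+\lambda f\varphi\,\nu_i\big]\,\mathrm d|Du|=0.$$

This gives (i).

(ii) Call $\{x_i=kh\}$ the layer $k$. If $u$ vanishes on it, the sum is zero. Otherwise $kh$ lies in the closure of a bounded component $I$ of $\mathbb R\setminus A_i$. Choose $l\ne k$ with $lh\in I$ such that layer $l$ contributes $O(h)$ to $G_h(u)$.

Form $\tilde u$ by deleting layer $k$, repeating layer $l$, and moving the layers in between one step towards $k$. The sections of $\overline\Omega$ over $I$ are all equal, and are contained in the section at $kh$. Hence $\tilde u\in E_h$.

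The $i$-th difference across the deleted layer is the sum of two old differences. The repeated layer costs $O(h)$, and the weights change by $O(h)$. By the triangle inequality,

$$G_h(\tilde u)\le1-h^d\sum_{x_i=kh}g\,(1-|\nu_i|)|\nabla^hu|+O(h).$$

Also $\|\tilde u-u\|_{L^1}\lesssim h$, and $\lambda_h$ is bounded, as one sees by testing with a smooth function. Thus $G_h(\tilde u)\ge\lambda_hM_h(\tilde u)\ge1-O(h)$. We conclude with $1-\nu_i^2\le2(1-|\nu_i|)$. $\square$

### 3.2. Averaging at a variable scale

Let $K$ be a large constant, $t=K\ell_h$ and $R=2\sqrt{\log(1/h)}$. The probability density $\eta(Z)=c_h(e^{-|Z|^2/2}-h^2)_+$ is supported in $\{|Z|\le R\}$. Define

$$w_i(y)=1+\sum_{a\in A_i}\big(t^2+(y_i-a)^2\big)^{-1/2},\qquad w=\sum_iw_i,\qquad\rho=\sqrt{h/w},\qquad\delta=\frac h\rho=\sqrt{hw}.$$

Since $|\partial_iw|\le w_i^2$ and $w\lesssim1/t$, we have, for $K\ge16$,

$$|\partial_i\rho|\le\sqrt{hw_i},\quad\rho^2+\rho|\nabla\rho|\le2h,\quad R\delta\lesssim K^{-1/2},\quad R\rho\le\tfrac12\big(t+\operatorname{dist}(\cdot,\partial\Omega)\big).\tag{3.1}$$

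For $K$ large and $|Z|\le R$, the map $\Phi_Z(y)=y+\rho(y)Z$ is thus a diffeomorphism. We set $\mathcal Tu=\int u\circ\Phi_Z^{-1}\,\eta(Z)\,\mathrm dZ$. The measure $D(u\circ\Phi_Z^{-1})$ is the image of $(\operatorname{cof}\nabla\Phi_Z)Du$ under $\Phi_Z$. Therefore

$$\nabla\mathcal Tu(x)=\int\mathcal K(x,y)\,\mathrm dDu(y),\qquad\mathcal K=\rho^{-d}\eta(Z)\big[(1+Z\cdot\nabla\rho)I-\nabla\rho\otimes Z\big],$$

where $\rho=\rho(y)$ and $Z=(x-y)/\rho$. Since $\eta$ is even, Taylor's formula and (3.1) give

$$\int g(x)\mathcal K(x,y)\,\mathrm dx=g(y)I+O(h),\qquad M(\mathcal Tu)=M(u)+O(h\|u\|_{L^1}).\tag{3.2}$$

**Lemma 3.3.** *Let $K$ be large enough. Given $x,y$, let $B$ be a matrix each of whose entries $B_{ij}$ is a mean of values $\mathcal K_{ij}(x',y')$ with $|x'-x|+|y'-y|\le2dh$. Then, for every unit vector $\nu$,*

$$|B\nu|-\nu\cdot B\nu\lesssim\rho^{-d}\Big[(1+|Z|)^2e^{-|Z|^2/2}\,h\sum_iw_i(y)(1-\nu_i^2)+h^2\chi_{\{|Z|\le R+1\}}\Big].$$

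*Proof.* We have $\rho(y')/\rho(y)=1+O(\delta^2)$ and $w_i(y')\le2w_i(y)$. The point $Z'=(x'-y')/\rho(y')$ satisfies $|Z'-Z|\lesssim\delta+\delta^2|Z|$. So $B=0$ if $|Z|>R+1$. Otherwise, with $\gamma=c_h\rho^{-d}e^{-|Z|^2/2}$,

$$B=\gamma(I+E)+O(h^2\rho^{-d}),\qquad|E_{ii}|\lesssim(1+|Z|)\delta,\qquad|E_{ij}|\lesssim(1+|Z|)\sqrt{hw_i}\quad(j\ne i).$$

These constants do not depend on $K$, so (3.1) gives $\|E\|\le\frac12$ for $K$ large. Let $\Pi$ be the orthogonal projection onto $\nu^\perp$. Then

$$|(I+E)\nu|-\nu\cdot(I+E)\nu\le|\Pi E\nu|^2.$$

Since $|\Pi\mathbf e_i|^2=1-\nu_i^2$, the off-diagonal part of $E$ obeys the required bound. For the diagonal part $D$, choose $l$ with $w_l\ge w/d$. Then

$$|\Pi D\nu|^2=|\Pi(D-E_{ll}I)\nu|^2\lesssim(1+|Z|)^2hw_l(1-\nu_l^2).\qquad\square$$

We now fix $K$. The bound of Lemma 3.3 can be integrated in $x$, or summed over the grid with weight $h^d$, since $h\le\rho$. In both cases the result is

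$$\lesssim h+h\sum_iw_i(y)(1-\nu_i^2).\tag{3.3}$$

### 3.3. Proof of Theorem 3.1

*Lower bound on $\lambda_h$.* Let $u$ be as in Lemma 3.2(ii). Then $\nabla\mathcal Tu(x)=h^d\sum_yB(x,y)\nabla^hu(y)$, where the $j$-th column of $B$ is the mean of $\mathcal K(x,\cdot)\mathbf e_j$ on the face between the cells of $y$ and $y+h\mathbf e_j$. By (3.2) and (3.3),

$$G(\mathcal Tu)\le1+O(h)+O\Big(h\sum_ih^d\sum_yw_i(1-\nu_i^2)|\nabla^hu|\Big)=1+O(\ell_h).$$

The last step uses Lemma 3.2(ii) and the fact that $h\sum_kw_i(kh\mathbf e_i)\lesssim\log(1/h)$ when $kh$ ranges over a bounded interval.

By (3.1), $\mathcal Tu$ is supported within distance $2t$ of $\Omega$. Thus $(\mathcal Tu)\circ\Psi_{2t}^{-1}$ is admissible in (1.1). This composition changes $G$ and $M$ by factors $1+O(t)$, so $\lambda\le\lambda_h+O(\ell_h)$.

*Upper bound on $\lambda_h$.* Let $\tilde u=\bar u\circ\Psi_{2t}^{-1}$. Points and normals move by $O(t)$, so $\tilde u$ satisfies the estimate of Lemma 3.2(i) for $|I|\ge t$. Summing over intervals of length $t$ gives

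$$\int w_i(1-\nu_i^2)\,\mathrm d|D\tilde u|\lesssim\log(1/h).$$

By (3.1), $\mathcal T\tilde u$ vanishes within distance $t/2$ of $\Omega^c$. Its cell averages therefore define $v_h\in E_h$. By (2.1), $\nabla^hv_h(x)=\int B(x,y)\,\mathrm dD\tilde u(y)$, where the $i$-th row of $B$ is the $\mu_{x,i}$-mean of the $i$-th row of $\mathcal K(\cdot,y)$. By (2.1) and (3.2), $h^d\sum_xg(x)B(x,y)=g(y)I+O(h)$. Using (3.3), we obtain

$$G_h(v_h)\le1+O(\ell_h),\qquad M_h(v_h)=1/\lambda+O(\ell_h).$$

Hence $\lambda_h\le\lambda+O(\ell_h)$.

*Selection.* After division by $1+O(\ell_h)$, $v_h$ is admissible in (1.2). It is uniformly bounded and converges to $\bar u$ in $L^1$. The solution $u_{\varepsilon,h}$ is nonnegative because $G_h(|u|)\le G_h(u)$, and it satisfies $M_h(u_{\varepsilon,h})\le1/\lambda_h$. Comparing it with $v_h$ gives

$$M_h(u_{\varepsilon,h})\to1/\lambda,\qquad M_h(u_{\varepsilon,h}^2)\le M(\bar u^2)+o(1)+O(\ell_h/\varepsilon).$$

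By (a), every limit point $u$ solves (1.1), with $G(u)=1$ and $M(u)=M(\bar u)$. By (b), $u$ vanishes outside $C_0$, so $M(u\bar u)=M(\bar u^2)$. If $\ell_h/\varepsilon\to0$, expanding the square yields $M((u_{\varepsilon,h}-\bar u)^2)\to0$. $\square$

## 4. Re-entrant corners and the critical scale

### 4.1. The selected limit

From now on $d=2$ and $f=g=1$. We write $P$ for the perimeter and $r=1/\lambda$. Free boundaries of Cheeger sets are then arcs of radius $r$. We make the following nondegeneracy assumption, which is checked for the dumbbell in Section 5.

**(H)** $\Omega$ is a simply connected rectilinear polygon. Its Cheeger sets are the nonempty unions of Jordan domains $C_1,\dots,C_N$ with disjoint closures. Each $\partial C_j$ consists of finitely many *pieces*. A piece is a segment of $\partial\Omega$, or an arc of curvature $\lambda$ and length less than $\pi r$ that meets $\partial\Omega$ only at its endpoints. Two consecutive pieces meet in one of two ways:

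- at a *smooth junction*, where an arc and a segment form a $C^1$ curve, at a point which is not a vertex of $\Omega$;
- at a *kink*, that is, a re-entrant vertex of $\Omega$ at which the interior angle of $C_j$ exceeds $\pi$.

Each kink carries two *ends* $e$, one for each piece. Let $\tau_e=(\tau_1,\tau_2)$ be the unit tangent pointing from the kink into the piece. Define

$$q_e=\tau_1\tau_2(\tau_1+\tau_2),\qquad W_j=\frac12\sum_{e\text{ on }\partial C_j}(q_e)_+.\tag{4.1}$$

**Theorem 4.1.** *Assume (H). Then*

$$\lambda_h=\lambda+\ell_h\min_j\frac{W_j}{|C_j|}+o(\ell_h).\tag{4.2}$$

*Let $(\varepsilon,h)\to0$ with $\varepsilon/\ell_h\to\theta\in[0,\infty)$. If $\theta>0$, then $u_{\varepsilon,h}$ converges in $L^1$ to $\sum_ja_j\chi_{C_j}$, where*

$$a_j=\frac1\theta\Big(\mu-\frac{W_j}{P(C_j)}\Big)_+\tag{4.3}$$

*and $\mu$ is determined by $\sum_ja_jP(C_j)=1$. If $\theta=0$, every limit point vanishes on the sets $C_j$ that do not minimize $W_j/P(C_j)$.*

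Put $J_h=G_h-\lambda M_h$ and $\Gamma=\bigcup_j\partial C_j$. The theorem follows from matching upper and lower bounds on $J_h$.

Near a piece we use the coordinates $x=y(s)+n\nu(s)$. Here $s$ is arclength, $\tau=y'$, $\nu$ is the outer normal, and $\kappa\in\{0,\lambda\}$ is the curvature. Thus $\nabla n=\nu$ and $\nabla s=\tau/(1+\kappa n)$. Near an endpoint, $s$ is measured from that endpoint. At an end $e$ we have $q_e=\sum_i\nu_i^2\tau_i$.

### 4.2. Upper bound

We blur $\partial C_j$ over a width $\sigma(s)$. For a Gaussian profile, the computation below gives a cost $\frac12(\sigma'+hq_e/(2\sigma))^2$ per unit length near an end. A width that starts from zero can cancel this expression only if $q_e\le0$.

**Proposition 4.2.** *For each $j$ there are $v_h\in E_h$ with $0\le v_h\le1$, $v_h\to\chi_{C_j}$ in $L^1$, and $\limsup J_h(v_h)/\ell_h\le W_j$.*

*Proof. Construction.* Call an endpoint of an arc *tangential* if the arc leaves it along $\partial\Omega$, and *transversal* otherwise. Near a tangential endpoint, $\operatorname{dist}(y,\partial\Omega)\ge cs^2$ and $|\nu_1\nu_2|\lesssim s$. A transversal endpoint is an end $e$, and $\operatorname{dist}(y,\partial\Omega)\ge cs$ near it. All other ends have $q_e=0$.

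Fix numbers $k_e>0$ and $\Lambda\ge1$. Fix an even probability density $\eta=\zeta^2$, where $\zeta$ is smooth, positive on some interval $(-R,R)$ and zero elsewhere. Let $\varsigma$ be a function on $\partial C_j$ that vanishes on the segments and is smooth and positive inside the arcs. We take it equal to $\Lambda s$ near tangential endpoints and to $\sqrt{k_es}$ near transversal ones.

Set $\sigma=h+\sqrt h\,\varsigma$. By Young's inequality, there is a constant $K$ such that $R\sigma\le\operatorname{dist}(y,\partial\Omega)+(K-3)h$. Put

$$\xi=\frac{n+Kh}{\sigma(s)},\qquad v=\int_\xi^\infty\eta.$$

Outside discs of radius $K'h$ about the kinks, with $K'$ large, we have $|\sigma'|\le\frac14$. There the layers $\{|\xi|\le R\}$ of the different pieces do not overlap, and they fit together at smooth junctions. Extend $v$ by $1$ on their inner side and by $0$ on their outer side, and set $v=0$ in the discs.

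By the choice of $K$, $v$ vanishes within distance $h$ of $\Omega^c$. Its cell averages define $v_h\in E_h$. Since $\eta$ is even and $\sigma^2\lesssim h$, we have $M_h(v_h)=|C_j|+O(h)$.

The nodes within $O(h)$ of a kink contribute $O(h)$ to $G_h(v_h)$, and we omit them from the sums below. At the other nodes, (2.1) shows that the components of $V=-\nabla^hv_h$ are means of those of

$$-\nabla v=m\,(\nu-\xi\sigma'\nabla s),\qquad m=\eta(\xi)/\sigma.$$

As $\nu$ is Lipschitz between kinks, $h^2\sum V\cdot\nu=\int m\,\mathrm dx+O(h)=P(C_j)+O(h)$. Hence

$$J_h(v_h)=h^2\sum(|V|-V\cdot\nu)+O(h).\tag{4.4}$$

*A first estimate.* Write $V_i=m_i\nu_i'$, where $m_i=\int m\,\mathrm d\mu_{x,i}$. We have $|\nu'-\nu|\lesssim\epsilon:=h+\sup|\sigma'|$, the supremum being taken within distance $2h$ of the node. Since $\sqrt m=\zeta(\xi)\sigma^{-1/2}$, we also have $|\sqrt{m_1}-\sqrt{m_2}|\lesssim h\sigma^{-3/2}$.

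For a unit vector $\hat\nu$, the identity $|(m_1\hat\nu_1,m_2\hat\nu_2)|^2-(\sum_im_i\hat\nu_i^2)^2=\hat\nu_1^2\hat\nu_2^2(m_1-m_2)^2$ gives

$$|(m_1\hat\nu_1,m_2\hat\nu_2)|-\sum_im_i\hat\nu_i^2\le4|\hat\nu_1\hat\nu_2|\big(\sqrt{m_1}-\sqrt{m_2}\big)^2.$$

Apply this to $\hat\nu=\nu'/|\nu'|$, and use $|V|-V\cdot\nu\le2(|V|-V\cdot\hat\nu)+|V||\hat\nu-\nu|^2$. We get

$$|V|-V\cdot\nu\lesssim\frac1\sigma\Big[\epsilon^2+\big(|\nu_1\nu_2|+\epsilon\big)\frac{h^2}{\sigma^2}\Big],\tag{4.5}$$

with a constant independent of $\Lambda$. The nodes with $V\neq0$ lie in a layer of width $O(\sigma)$. So the bracket bounds the contribution to (4.4) per unit length of $\partial C_j$.

The segments, and the arcs away from their endpoints, therefore contribute $O(h)$. A tangential endpoint contributes

$$\lesssim\int_0^1\Big[\Lambda^2h+\frac{(s+\Lambda\sqrt h)h^2}{(h+\Lambda\sqrt h\,s)^2}\Big]\mathrm ds\lesssim\Lambda^{-2}\ell_h+O_\Lambda(h).$$

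*Transversal ends.* Here the bracket is $O(h/s)$. Up to $o(\ell_h)$, we may thus restrict to $\ell_h\le s\le1/\log(1/h)$. Uniformly in this range,

$$\sigma^2\sim k_ehs,\qquad h/\sigma\to0,\qquad\sigma'\sim k_eh/(2\sigma).$$

Using the barycentre of $\mu_{x,i}$, we find $m_i=\sigma^{-1}\big[\eta+\frac h{2\sigma}(\eta'\nu_i+o(1))\big]$. Consequently,

$$V\cdot\nu=\frac{\eta+o(1)}\sigma,\qquad V\cdot\tau=\frac h{2\sigma^2}\big(q_e\eta'-k_e\xi\eta+o(1)\big).$$

For $|\xi|\le R'<R$, it follows that

$$|V|-V\cdot\nu=\frac{h^2}{8\sigma^3}\big[(2q_e\zeta'-k_e\xi\zeta)^2+o(1)\big].$$

By (4.5), the remaining values of $\xi$ contribute $O((R-R')\ell_h)+o(\ell_h)$. Since $\xi$ and $\log\sigma$ vary by $o(1)$ across a cell, the sum may be replaced by an integral with respect to $\sigma\,\mathrm d\xi\,\mathrm ds$. Altogether,

$$\limsup\frac{J_h(v_h)}{\ell_h}\le\sum_{e\text{ transversal}}\frac1{8k_e}\int(2q_e\zeta'-k_e\xi\zeta)^2\,\mathrm d\xi+O_\eta(\Lambda^{-2}).$$

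Let $\Lambda\to\infty$, and then let $\zeta^2$ tend to the standard Gaussian density through smooth cutoffs. The term of $e$ tends to $(q_e+k_e)^2/(8k_e)$, whose infimum over $k_e>0$ is $(q_e)_+/2$. A diagonal argument ends the proof. $\square$

### 4.3. A maximal flow with prescribed singularities

Set $\nabla^\perp=(\partial_2,-\partial_1)$. We call $\phi$ a stream function of $z$ if $z=\frac\lambda2x+\nabla^\perp\phi$. Every bounded field on $\Omega$ with divergence $\lambda$ has a Lipschitz stream function.

**Lemma 4.3.** *There are a maximal flow $z^0$ and a continuous $S\ge0$, positive on $\overline\Omega\setminus\Gamma$, such that $|z^0|\le1-S$.*

*Proof.* Let $\zeta\ge0$ be continuous, with compact support disjoint from $\Gamma$. We claim that for small $t>0$ the Cheeger constant for the weight $g=1-t\zeta$ is still $\lambda$.

Otherwise there are $t_k\to0$ and sets $F_k\subset\Omega$ with $\int_{\partial^*F_k}(1-t_k\zeta)<\lambda|F_k|$. Pass to an indecomposable component and fill its holes. By [1], the resulting set is bounded by a rectifiable Jordan curve. It still lies in $\overline\Omega$ and satisfies the same inequality, so we may assume that $F_k$ has this form.

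The perimeters are bounded, and the areas are bounded below by the isoperimetric inequality. A subsequence therefore converges in $L^1$ to a Cheeger set, with convergence of perimeters. Hence the curves $\partial F_k$ come arbitrarily close to $\Gamma$, and their length outside any neighbourhood of $\Gamma$ tends to zero. But they are connected, and they meet $\operatorname{supp}\zeta$ because $P(F_k)\ge\lambda|F_k|$. This is a contradiction.

By (c), there is a maximal flow with $|z|\le1-t\zeta$. Take a countable convex combination of such flows, for functions $\zeta$ whose positivity sets cover $\overline\Omega\setminus\Gamma$. $\square$

**Lemma 4.4.** *Choose $\beta_e\in(0,1)$ for each end. There is a maximal flow $z$, locally Lipschitz on $\overline\Omega$ minus the kinks, with $z=\nu$ on $\Gamma$ and the following properties. Near each kink $x_0$, with $\varrho=|x-x_0|$, it is smooth for $\varrho>0$ and*

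$$|\nabla z|\lesssim\varrho^{-1},\qquad|\nabla^2z|\lesssim\varrho^{-2},\qquad|z|\le1-c\operatorname{dist}(x,\Gamma)^2/\varrho^2.\tag{4.6}$$

*On the piece near an end $e$,*

$$\partial_\nu z=-(\beta_e/s)\,\tau+O(1).\tag{4.7}$$

*Proof.* Let $\phi^0$ be a stream function of $z^0$. Composing with $\Psi_t$ and mollifying, we obtain functions $\phi^k$, smooth on $\overline\Omega$, that converge uniformly to $\phi^0$ and whose fields satisfy $|z^k|\le1-S+1/k$.

It follows that $\partial_\tau\phi^0+\frac\lambda2x\cdot\nu\le1$ along $\partial C_j$, positively oriented. The left-hand side has integral $\lambda|C_j|=P(C_j)$, so equality holds. Thus the stream function of any field equal to $\nu$ on a piece can be normalized to equal $\phi^0$ on that piece. We always do so.

*Step 1: along a piece.* For a function $b(s)$, the field

$$z_b=\frac{1+\lambda n+\frac12(\lambda\kappa+b')n^2}{1+\kappa n}\,\nu-bn\,\tau$$

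has divergence $\lambda$ and equals $\nu$ on the piece. With $B=1+|b'|$, it satisfies

$$|z_b|^2=1+2(\lambda-\kappa)n+(\lambda^2+b'+b^2)n^2+O(B|n|^3+B^2n^4).\tag{4.8}$$

Reversing the direction of $s$ changes the sign of $b$. We take $b=\beta_e/s$ near each end and smooth elsewhere, with $b=0$ near smooth junctions on segments.

On an arc we also require $\lambda^2+b'+b^2<0$. Writing $b=\lambda\cot\vartheta$ with $0<\vartheta<\pi$, this means $\vartheta'>\lambda$. At an end, the prescribed form of $b$ gives $\vartheta=0$ or $\pi$ and $\vartheta'=\lambda/\beta_e>\lambda$. Such a $\vartheta$ exists because the arc is shorter than $\pi/\lambda$.

On a segment only $n\le0$ matters. In both cases (4.8) gives $|z_b|<1$ near the piece for $n\ne0$. Near an end, $b'+b^2=-\beta_e(1-\beta_e)/s^2$. So (4.7) holds, and (4.6) holds in a thin cone about $\tau_e$.

*Step 2: at a kink.* Take the kink as origin, with polar coordinates $(\varrho,\omega)$. In each of the two cones, the stream function is a constant plus $\varrho F(\omega)$ plus a remainder. The remainder is $\varrho^2$ times a smooth function of $(\varrho,\omega)$. If $\omega'$ is the angle measured from $\tau_e$, then

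$$F=\pm\Big(\cos\omega'+\frac{\beta_e\sin^2\omega'}{2\cos\omega'}\Big),$$

with sign $+$ for the outgoing piece and $-$ for the incoming one. Hence $F=\cos\Theta$ with $\Theta$ smooth. On the two tangent directions, $\Theta$ takes the values $0$ and $\pi$, and $\Theta'=\sqrt{1-\beta_e}$.

The interior angle exceeds $\pi$. After narrowing the cones, we can therefore extend $\Theta$ smoothly to the whole sector of $\Omega$ with $0<\Theta'<1$. Then

$$|\nabla(\varrho\cos\Theta)|^2=1-(1-\Theta'^2)\sin^2\Theta<1$$

except on the two tangent directions. Add to $\varrho\cos\Theta$ the constant and the two remainders, the latter multiplied by angular cutoffs. The resulting field agrees with Step 1 in two thinner cones. Outside them it has norm at most $1-c$ for small $\varrho$. It thus satisfies (4.6).

*Step 3: at a smooth junction.* After an isometry, $\Omega$ is locally $\{x_2>0\}$, the segment is $\{x_1\le0,\ x_2=0\}$, and the arc lies in $\{x_1\ge0\}$. The two fields of Step 1, extended smoothly past the junction, are

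$$z_{\rm seg}=(0,-1+\lambda x_2),\qquad z_{\rm arc}=(\lambda x_1+b(0)x_2,-1)+O(|x|^2).$$

The difference of their stream functions is $\psi=\lambda x_1x_2+\frac12b(0)x_2^2+O(|x|^3)$. Take $\Lambda>|b(0)|/\lambda$ and a smooth nondecreasing function $\chi$ of $x_1/x_2$, equal to $0$ below $-2\Lambda$ and to $1$ above $-\Lambda$. The field

$$z_{\rm seg}+\nabla^\perp(\chi\psi)=(1-\chi)z_{\rm seg}+\chi z_{\rm arc}+\psi\nabla^\perp\chi$$

is Lipschitz. Near the origin, $\psi\le0$ in the transition sector. There $\psi\nabla^\perp\chi$ is a nonnegative multiple of $(x_1/x_2,1)$ of size $O(|x|)$, whereas the convex combination is $(0,-1)+O(|x|)$. So the last term does not increase the norm, and the field has norm less than $1$ off $\Gamma$.

*Step 4: extension to $\Omega$.* We now have a field $\hat z$ on a neighbourhood $U$ of $\Gamma$ in $\overline\Omega$, with $|\hat z|<1$ off $\Gamma$. Its stream function $\hat\phi$ equals $\phi^0$ on $\Gamma$.

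Let $\chi$ be a cutoff supported in $U$ and equal to $1$ near $\Gamma$. Let $T$ be smooth, with $0\le T'\le1$, $|T|\le2\delta$, and $T(t)=t$ for $|t|\le\delta$. The stream function $\phi^k+\chi T(\hat\phi-\phi^k)$ gives the field

$$z=(1-\chi T')z^k+\chi T'\hat z+T\,\nabla^\perp\chi.$$

On $\operatorname{supp}\nabla\chi$, both $|\hat z|$ and $1-S$ stay away from $1$. We can thus fix $\delta$ so that $|z|\le1$ there for all large $k$. For large $k$ we also have $z=\hat z$ on a fixed neighbourhood of $\Gamma$, where $\chi=1$ and $|\hat\phi-\phi^0|<\delta/2$. Outside this neighbourhood, $|z^k|\le1$ for large $k$. Hence $|z|\le1$ everywhere. $\square$

### 4.4. Lower bound

**Proposition 4.5.** *Let $u_h\in E_h$ converge in $L^1$ to $u=\sum_ja_j\chi_{C_j}$, with $a_j\ge0$, and let $G_h(u_h)\to G(u)$. Then $\liminf J_h(u_h)/\ell_h\ge\sum_ja_jW_j$.*

*Proof.* Fix $\beta_e\in(0,1)$ and real numbers $\gamma_e<\beta_eq_e/2$. Let $z$ be given by Lemma 4.4. Take a small $s_0>0$ and a smooth $\chi$ equal to $1$ on $[0,s_0]$ and to $0$ beyond $2s_0$. In the coordinates of each end, for $s>0$, define the corrector

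$$Y_e=\pm\nabla^\perp\big[\gamma_eh\log(s/h)\,\chi(s)\,\chi(|n|/s)\big],$$

with the sign for which $\pm\nabla^\perp s=\nu$ on the piece. These correctors are supported in disjoint cones. Let $\tilde\phi$ be a stream function of $\tilde z=z+\sum_eY_e$.

*The discrete flow.* For a large constant $K$, put $\Psi=\Psi_{Kh}$. The field $\frac\lambda2x+\nabla^\perp(\tilde\phi\circ\Psi)$ is defined within distance $Kh$ of $\Omega$, has divergence $\lambda$, and equals $\tilde z\circ\Psi+O_K(h)$.

For a node $x$ within distance $h$ of $\Omega$, let $p_i(x)$ be the mean of its $i$-th component on the side between the cells of $x$ and $x+h\mathbf e_i$. The divergence theorem on each cell and a summation by parts give

$$\lambda M_h(u_h)=-h^2\sum p\cdot\nabla^hu_h.\tag{4.9}$$

Define the smooth function $H=-\sum_e\gamma_e\chi'(s)\chi(|n|/s)$. We claim that, for $K$ large enough,

$$|p|\le1-\ell_hH+O_K(h).\tag{4.10}$$

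*Proof of the claim.* Let $y=\Psi(x)$. If $y$ is at distance at least $3s_0$ from the kinks, then $z$ is Lipschitz near $y$ and the correctors vanish, so (4.10) holds. Otherwise $\Psi$ is a translation near $x$, and the distance $\varrho$ from $y$ to the kink is at least $Kh$.

Suppose first that $y$ lies outside the cones $\{|n|\le s_0s/2\}$. By (4.6), $|z(y)|\le1-c$, and

$$|p-z(y)|\lesssim\frac h\varrho\log\frac\varrho h+O_K(h)\lesssim\frac{\log K}K+O_K(h).$$

So $|p|\le1-c/2$ for $K$ large, which implies (4.10).

Now let $y$ have coordinates $(s,n)$ in the cone of an end $e$. By Taylor's formula,

$$p_i-z_i(y)=\frac h2\partial_iz_i(y)+Y_{e,i}(y)+O(h^2/s^2)+O_K(h).$$

From (4.6), (4.7) and the definition of $Y_e$,

$$z=\nu+O\Big(\frac{|n|}s\Big),\qquad\partial_iz_i=-\frac{\beta_e}s\nu_i\tau_i+O\Big(1+\frac{|n|}{s^2}\Big),$$

$$Y_e=\gamma_e\Big(\frac hs+\ell_h\chi'(s)\Big)\nu+O(h+\ell_h|n|).$$

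Expand $|p|\le\frac12(1+|p|^2)$. Using (4.6) and $\sum_i\nu_i^2\tau_i=q_e+O(s)$, we obtain

$$|p|\le1-c\frac{n^2}{s^2}-\Big(\frac{\beta_eq_e}2-\gamma_e\Big)\frac hs+\gamma_e\ell_h\chi'(s)+O\Big(\Big(\frac hs+\ell_h\Big)\frac{|n|}s+\frac{h^2}{s^2}\Big)+O_K(h).$$

By Young's inequality, the first error term is at most $cn^2/s^2+O(h^2/s^2+\ell_h^2)$. Since $h/s\lesssim1/K$, the term $O(h^2/s^2)$ is absorbed by the negative multiple of $h/s$ when $K$ is large. This proves (4.10).

*Conclusion.* By (4.9) and (4.10),

$$J_h(u_h)\ge\ell_h\,h^2\sum H|\nabla^hu_h|-O(h).$$

By (a), the weighted sum tends to $\int H\,\mathrm d|Du|=\sum_ja_j\sum_{e\text{ on }\partial C_j}\gamma_e$. The supremum of the admissible values of $\gamma_e$, over all $\beta_e\in(0,1)$, is $(q_e)_+/2$. $\square$

### 4.5. Proof of Theorem 4.1

By (b) and (H), the solutions of (1.1) with $G(u)=1$ are the functions $\sum_ja_j\chi_{C_j}$ with $a$ in the simplex

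$$\Sigma=\Big\{a\ :\ a_j\ge0,\ \sum_ja_jP(C_j)=1\Big\}.$$

Proposition 4.2 gives the upper bound in (4.2). For the lower bound, let $u_h\ge0$ attain $\lambda_h$, with $G_h(u_h)=1$. Its limit points correspond to points $a\in\Sigma$, and $J_h(u_h)=(\lambda_h-\lambda)/\lambda_h$. Proposition 4.5 applies, and $\lambda\sum_ja_jW_j\ge\min_jW_j/|C_j|$. This proves (4.2).

For small $\varepsilon$ the constraint in (1.2) is active. So $u_{\varepsilon,h}$ minimizes

$$\frac{J_h(u)}{\ell_h}+\frac{\lambda\varepsilon}{2\ell_h}\int u^2\qquad\text{on }\{G_h=1\}.$$

By Theorem 3.1, each limit point corresponds to some $a\in\Sigma$. By Proposition 4.5 and Fatou's lemma, the lower limit of the minimum values along the subsequence is at least

$$\mathcal E(a)=\sum_ja_jW_j+\frac\theta2\sum_ja_j^2P(C_j).$$

Given $a'\in\Sigma$, combine the sequences of Proposition 4.2 with the coefficients $a_j'$, and divide by $G_h$ of the combination, which tends to $1$. Since $J_h$ is sublinear, the upper limit of the minimum values is at most $\mathcal E(a')$.

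Thus $a$ minimizes $\mathcal E$ on $\Sigma$. For $\theta>0$ the minimizer is unique and is given by (4.3). For $\theta=0$, the minimizers vanish at every index that does not minimize $W_j/P(C_j)$. $\square$

## 5. A dumbbell that loses its symmetry

For $0<\alpha\le\pi/6$, set

$$\lambda_\alpha=2+\sqrt{\pi+\alpha+\sin\alpha\cos\alpha-2\sin\alpha},\qquad r=1/\lambda_\alpha,\qquad a=r\sin\alpha.$$

Then $r<0.27$, $a<0.135$, and every half-width $a\le0.13$ is obtained. Consider two unit squares and a tube,

$$Q_-=(-\tfrac32,-\tfrac12)\times(-\tfrac12,\tfrac12),\qquad Q_+=-Q_-,\qquad T=[-\tfrac12,\tfrac12]\times(-a,a).$$

Let $\Omega=Q_-\cup T\cup Q_+$, and let $\Omega_\pm$ be the interior of $Q_\pm\cup T$. Let $C_\pm$ be the square $Q_\pm$ with its four corners rounded at radius $r$, together with the circular cap of radius $r$ that spans the mouth of the tube. Write $P_0=P(C_\pm)$ and

$$W=\sin\alpha\cos^2\alpha.$$

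**Theorem 5.1.** *For $f=g=1$, the Cheeger sets of $\Omega$ are $C_-$, $C_+$ and $C_0=C_-\cup C_+$. If $(\varepsilon,h)\to0$ and $\varepsilon/\ell_h\to\theta\in[0,\infty]$, then*

$$u_{\varepsilon,h}\to\frac{1-m}{2P_0}\chi_{C_-}+\frac{1+m}{2P_0}\chi_{C_+}\quad\text{in }L^1,\qquad m=\min\Big(1,\frac W\theta\Big).$$

*In particular, $u_{\varepsilon,h}\to\bar u$ if and only if $\varepsilon/\ell_h\to\infty$, and $C_-$ disappears from the limit exactly when $\theta\le W$. Moreover,*

$$\lambda_h(\Omega_-)=\lambda_\alpha+\frac W{|C_-|}\ell_h+o(\ell_h),\qquad\lambda_h(\Omega_+)=\lambda_\alpha+o(\ell_h).$$

*Proof.* We use a theorem of Leonardi, Neumayer and Saracco [9], in the form given in [10, Thm. 1.2]. Let $D$ be a Jordan domain with $|\partial D|=0$, whose inner parallel sets $D^\varrho=\{x\in D:\operatorname{dist}(x,\partial D)\ge\varrho\}$ are path-connected. Then the inverse of its Cheeger constant is the unique $\varrho>0$ with $|D^\varrho|=\pi\varrho^2$. If this $D^\varrho$ is the closure of its interior, the Cheeger set is unique, and it is the union of the discs of radius $\varrho$ contained in $D$.

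The theorem applies to $\Omega_\pm$, since any disc in $\Omega_\pm$ can slide horizontally into the square. The set $\Omega_\pm^r$ is a square of side $1-2r$ with a curvilinear triangle attached. Its area is

$$(1-2r)^2+r^2(2\sin\alpha-\alpha-\sin\alpha\cos\alpha)=\pi r^2.$$

So $\Omega_\pm$ has Cheeger constant $\lambda_\alpha$ and unique Cheeger set $C_\pm$.

Let $F$ be a Cheeger set of $\Omega$, whose constant satisfies $\lambda\le\lambda_\alpha$. Suppose that almost every vertical section of $F\cap T$ has positive length. Then removing $T$ from $F$ changes $P-\lambda|\cdot|$ by at most $-2+4a+2a\lambda_\alpha<0$, which is impossible. Hence $F$ can be cut along a vertical line through $T$ without adding perimeter. The two parts lie in $\Omega_-$ and $\Omega_+$. It follows that $\lambda=\lambda_\alpha$ and that each part is negligible or equal to $C_\pm$.

The arcs of $\partial C_\pm$ have angles $\pi/2$ and $2\alpha$, and the two kinks have interior angle $\pi+\alpha$. So (H) holds for $\Omega$ and for $\Omega_\pm$.

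The ends of segments have $q_e=0$. The cap of $C_-$ leaves its kinks in the directions $(\sin\alpha,\pm\cos\alpha)$, for which

$$q_e=\sin\alpha\cos\alpha\,(\cos\alpha\pm\sin\alpha)>0.$$

By (4.1), the cost of $C_-$ is $W$. For $C_+$ the directions, and hence the numbers $q_e$, are the opposite ones, so its cost is $0$. The conclusions now follow from Theorem 4.1, and from Theorem 3.1 when $\theta=\infty$. $\square$

**Size of the parameters.** The planar experiments of [5] use $\varepsilon=1/100$ and $h=1/400$, so that $\varepsilon/\ell_h\approx0.67$. For $\alpha=\pi/6$ we have $W=3/8$. The critical scale is thus comparable to the parameters used in practice. Our statements are asymptotic, however, and concern the exact solution of (1.2) rather than a finite number of iterations of the algorithm of [5].

**Treatment of the boundary.** No relation between $h$ and the positions of the faces was assumed, so aligning the grid with $\partial\Omega$ does not remove the effect. Setting the unknown to zero at the nodes of $\partial\Omega$ does not remove it either. Indeed, the lower bounds pass to this smaller space, and all our competitors belong to it.
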